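# Tuning Fitted Q-Evaluation at the Price of One Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-evaluation (FQE) runs a regression algorithm $H$ times, each time on labels computed from its previous output. If the algorithm is a black box, its guarantee for a single regression does not survive this reuse of data. The standard remedy is a fresh sample for every iteration, which multiplies the sample size by $H$.

We show that this factor can be removed. Our method rotates through $O(\log n)$ folds of the $n$ transitions, rounds each label at random to one bit, and selects among the candidate regressors by hold-out validation. It has no hyperparameter. Up to logarithms, its error guarantee is the one that the best candidate would have on fresh data, provided that this candidate satisfies the usual sub-Gaussian deviation bound. The other candidates are arbitrary.

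We also determine the price of reuse for weaker regressors. If a regressor attains error $\varepsilon$ from $m$ samples with probability $1-\beta$, the optimal sample overhead of a black-box reduction is $\min\{H,\,1+m\varepsilon^2/\ln(1/\beta)\}$, up to logarithms.

## 1 Introduction

Offline policy evaluation (OPE) is used to tune offline reinforcement learning, so OPE itself must be tuned from offline data. In FQE (Le et al., 2019), a hyperparameter configuration is a regression algorithm, such as boosted trees of a given size or a network with a given optimizer. One would like FQE to work whenever one of these algorithms is good at regression.

Miyaguchi (2022) formalized this goal by treating each configuration as an operator $X$ that approximates the Bellman operator $B_\pi$. His hyperparameter-free selector, Regret Minimization (RM), competes with $\min_X\sup_f\|Xf-B_\pi f\|_2$. The supremum over targets $f$ is what allows one operator to be applied to its own outputs. However, it is taken after training, and on a continuous state space it is bounded away from zero for every trained regressor (Proposition 1).

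Learning theory gives a weaker kind of guarantee: each *fixed* target is learned with high probability. The targets of FQE depend on the training data, so such a guarantee does not apply. One must either confine all candidates to small function classes or give each iteration its own $n/H$ samples.

We show that neither is necessary (Table 1). The main tool is a bound on adaptive data reuse that holds for any number of rounds and for arbitrary, even discontinuous, learners.

**Table 1.** Guarantees for FQE with $n$ transitions and $H$ iterations.

| Approach | Required of the best candidate | Other candidates | Samples per regression |
|---|---|---|---|
| RM | Accurate for all targets at once | Arbitrary | $\Theta(n)$ |
| Uniform convergence | Least squares over a small class | Small classes | $\Theta(n)$ |
| Fresh data | Accurate for each fixed target | Arbitrary | $\Theta(n/H)$ |
| This paper | Accurate for each fixed target, with a sub-Gaussian tail | Arbitrary | $\Theta(n/\log n)$ |

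Section 2 sets up the problem. Section 3 presents the master bound for data reuse. Section 4 derives the algorithms and a lower bound showing that the tail condition cannot be dropped. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminary

All spaces are standard Borel and all maps are jointly measurable. The notation $O(\cdot)$ hides only universal constants.

### 2.1 Offline Policy Evaluation

Consider a Markov decision process with rewards in $[0,1]$, a known initial distribution, a discount factor $\gamma\in[0,1]$ and a horizon $H$. We allow $H=\infty$ if $\gamma<1$. Put $C_h=\sum_{j=1}^h\gamma^{j-1}$ and $C=C_H$. The goal is to estimate the value $J(\pi)=\mathbb E^\pi\sum_{h=1}^H\gamma^{h-1}r_h$ of a given policy $\pi$.

Write $u=(s,a)\in\mathcal U$ for a state-action pair. The dataset $\mathcal D$ consists of $n$ i.i.d. transitions $z_i=(u_i,r_i,u_i')$, where $u_i\sim\mu$ and $u_i'$ is the next state paired with an action drawn from $\pi$. We also write $\mu$ for the law of a whole transition, and $\|\cdot\|_2$ for the $L^2(\mu)$-norm. The law $\mu$ is unknown.

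**Assumption 1 (Coverage).** The law $P_h$ of $(s_h,a_h)$ under $\pi$ has a density $w_h$ with respect to $\mu$.

The off-policy factor is $D=\max_{h\le H}\|w_h\|_2$ if $H<\infty$, and $D=\|(1-\gamma)\sum_h\gamma^{h-1}w_h\|_2$ otherwise. The OPE error of a function $Q$ is $\Delta J(Q)=\mathbb E_{P_1}Q-J(\pi)$.

### 2.2 Fitted Q-Evaluation

The Bellman operator is $(B_\pi f)(u)=\mathbb E[r+\gamma f(u')\mid u]$, and $Q_h^\pi=B_\pi^h0$. FQE starts from $Q_0=0$ and obtains $Q_h$ by regressing $r+\gamma Q_{h-1}(u')$ on $u$.

A *learner* $\mathsf A$ with sample size $m$ maps $(\mathcal U\times\mathbb R)^m$ to functions $\mathcal U\to[0,2C]$. Randomized learners are covered by attaching an independent seed to each $u_i$.

### 2.3 Hyperparameter Selection

We are given learners $\mathsf A_1,\dots,\mathsf A_K$, one for each configuration. Fixing a training set turns a learner into an operator $X$. The error metric of RM cannot be small for such an operator.

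**Proposition 1 (Trained operators are not uniformly accurate).** Suppose that the law of the next state has no atoms, and that $Xf$ depends only on the values of $f$ at a fixed finite set of states. Then
$$\sup_{f:\mathcal U\to[0,C]}\|Xf-B_\pi f\|_2\ge\gamma C/2 .$$

*Proof.* See Section A.1.

We therefore judge a learner by its error on fixed targets.

**Problem 1.** Without hyperparameters, match the OPE guarantee that the best candidate would have if every iteration received a fresh sample of size nearly $n$.

## 3 Theoretical Results

### 3.1 Data Reuse with One-Bit Labels

For $f:\mathcal U\to[0,C]$, define the normalized target and its regression function,
$$\phi_f(z)=\frac{r+\gamma f(u')}{C}-1,\qquad g_f=\frac{B_\pi f}{C}-1 .$$
Both take values in $[-1,1]$.

**Definition 1 (One-bit label).** To *label $z$ for $f$* is to draw, with new independent randomness, a bit $y\in\{\pm1\}$ with mean $\phi_f(z)/4$. A learner receives the pair $(u,Y)$, where $Y=C(1+4y)$.

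Since $\mathbb E[Y\mid z]=r+\gamma f(u')$, the learner faces an ordinary regression problem with bounded noise and regression function $B_\pi f$.

**Definition 2 (Reuse process).** Let $\mathcal V\ni0$ be a set of $[0,C]$-valued functions. Fix integers $M$ and $k\ge\log_2M+2$. Let $I_1,I_2,\ldots$ be fixed $M$-element subsets of $\{1,\dots,n\}$, any $k$ consecutive ones being pairwise disjoint. Start from $Q_0=0$ and an empty record $\Sigma_0$. At step $h$, label the transitions in $I_h$ for $Q_{h-1}$, obtaining bits $y_h$, and set
$$\Sigma_h=\big((u_i)_{i\in I_h},\,y_h\big),\qquad Q_h=F_h(\Sigma_h)\in\mathcal V .$$
The maps $F_h$ are arbitrary.

Let $N(\rho)$ be the size of the smallest subset of $\mathcal G=\{g_f:f\in\mathcal V\}$ that is a $\rho$-cover of $\mathcal G$ in $\|\cdot\|_2$. This measures only the *backups* of the iterates. The iterates themselves may be arbitrarily complex.

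### 3.2 Master Bound for Data Reuse

Write $Z_W=(z_i)_{i\in W}$ for an index set $W$.

**Theorem 2 (Master bound).** Consider a reuse process. Fix $\rho>0$ and put $R=\ln N(\rho)+M\rho^2$. Fix a step $h\ge1$ and an index set $W\supseteq I_h$ that is disjoint from $I_j$ for $h-k<j<h$.

Let $E$ be an event determined by $(\Sigma_{h-1},Z_W,y_h)$. Suppose that for every fixed value of $\Sigma_{h-1}$, the event has probability at most $\beta$ when $Z_W$ is drawn afresh and its part $I_h$ is labeled for $Q_{h-1}$. Then, in the actual process,
$$\mathbb P(E)\le\big(e^{2R+1}\beta\big)^{1/17}.$$

*Proof.* See Section A.2.

We call $\beta$ a bound on the *fresh probability* of $E$. The conclusion does not depend on $h$, so it holds however often each transition has been used.

The proof tracks the information that the current record holds about all the folds still to be visited before step $h$. A record can pass information to its successor in two ways. It can move the regression function, which carries about $R$ nats. It can also exploit what it knows about the next fold, but the label noise destroys at least half of that. At any time the information is at most $M$ bits, so $\log_2M$ steps later it is $O(R)$.

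It remains to bound $R$. This needs no structural assumption, because the existence of a good learner forces $\mathcal G$ to be small.

**Definition 3 (Accuracy).** A learner is *$(\varepsilon,\beta)$-accurate on $\mathcal V$* if, for each fixed $f\in\mathcal V$, its output on $m$ fresh transitions labeled for $f$ is within $C\varepsilon$ of $B_\pi f$ in $\|\cdot\|_2$ with probability at least $1-\beta$.

**Proposition 3 (Learnable backups have small entropy).** Suppose that some learner with sample size $m$ is $(\varepsilon,1/2)$-accurate on $\mathcal V$.

(a) If $\mathcal G$ is convex, in particular if $\mathcal V$ is, then
$$\ln N(2\varepsilon)\le(3m\varepsilon^2+2)\max\{0,\lceil\log_2(1/\varepsilon)\rceil\}.$$

(b) For general $\mathcal V$, suppose that for each $0\le j<m$ some learner with sample size $j$ has expected squared error at most $C^2\varepsilon_j^2$ for every $f\in\mathcal V$. Then $\ln N(2\varepsilon)\le2+\sum_{j<m}\varepsilon_j^2$.

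*Proof.* See Section A.3.

## 4 Algorithms

A *target set* is a set $\mathcal V\ni0$ of $[0,C]$-valued functions that contains $\min\{\hat f,C_h\}$ for every possible output $\hat f$ of a candidate and every $h\le H$. The set of all $[0,C]$-valued functions, used in the analysis of RM, is a convex target set. Smaller target sets give weaker requirements, in the spirit of Bellman completeness. The algorithms do not need to know $\mathcal V$.

**Definition 4 (Error metric).** For $\sigma\ge1$, let $\varepsilon_\sigma(\mathsf A)$ be the smallest $\varepsilon\ge\sigma/\sqrt m$ such that $\mathsf A$ is $\big(\sqrt{\varepsilon^2+\sigma^2x/m},\,e^{-x}\big)$-accurate on $\mathcal V$ for all $x\ge0$.

This is the usual form of a high-probability regression bound, and $\varepsilon_\sigma$ includes any approximation error. For example, by Lemma 7, least squares over a finite class $\mathcal Q$ with normalized approximation error $a$ has $\varepsilon_\sigma^2=O(a^2+\ln(2|\mathcal Q|)/m)$ with $\sigma=O(1)$. If changing one sample moves a learner's output by $O(C/m)$, McDiarmid's inequality gives $\sigma=O(1)$, with $\varepsilon_\sigma$ of the order of its worst normalized expected error plus $m^{-1/2}$.

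### 4.1 A Failed Attempt: Rotation with Exact Labels

Rotating through folds is not enough by itself. Take one action, zero rewards and $\gamma=1$. Let all states be independent and uniform on $[0,1]$, so that $D=1$ and $J(\pi)=0$. Given a sample with first input $u_1$ and mean label $\bar Y$, let the learner return the following constant, clipped to its range:

- $u_1/m$ if $\bar Y=0$;
- $1$ if $\bar Y=u_1/m$;
- $\bar Y$ otherwise.

For a fixed target, the second case has probability zero. Hence $\varepsilon_\sigma=O(m^{-1/2})$ with $\sigma=O(1)$, for exact and one-bit labels alike.

Now rotate through $k<H$ folds with exact labels, where $k=1$ is ordinary FQE. The first output $u_1/m$ is passed along unchanged until the first fold returns. From then on, the estimate equals $1$, whatever the sample size.

### 4.2 One-Bit Rotation (OBR)

**Algorithm 1 (OBR).**

1. Put $k=\lceil\log_2n\rceil+2$ and $m=\lfloor n/(2k)\rfloor$, assumed positive. Form $k$ disjoint folds of size $2m$. Set $Q_0=0$.
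2. Put $H^*=H$ if $H<\infty$, and $H^*=\lceil\sqrt m\rceil$ otherwise.
3. For $h=1,\dots,H^*$:
   - Label fold $h \bmod k$ for $Q_{h-1}$.
   - Train every candidate on the first half of the fold.
   - Let $\hat f_h$ be the output with the least squared loss against the labels $Y$ of the second half.
   - Set $Q_h=\min\{\hat f_h,C_h\}$.
4. Return $\hat Q=Q_H$ if $H<\infty$, and $\hat Q=\frac1{H^*}\sum_{h=0}^{H^*-1}Q_h$ otherwise.

The averaging in the last step is taken from Miyaguchi (2022).

**Theorem 4 (Guarantee of OBR).** Let the candidates be arbitrary, and let $\varepsilon_\sigma$ refer to any convex target set. Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\Delta J(\hat Q)|=O\left(C^2D\,\min_{1\le i\le K}\ \inf_{\sigma\ge1}\ \sigma\left\{\varepsilon_\sigma(\mathsf A_i)\sqrt{\ln n}+\sqrt{\frac{\ln(2K/\delta)}{m}}\right\}\right).\tag{1}$$
For a nonconvex target set, (1) holds with $\varepsilon_\sigma\sqrt{\ln n}$ replaced by $(\varepsilon_\sigma^2+m^{-1}\sum_{j<m}\varepsilon_j^2)^{1/2}$, where $\varepsilon_j$ is as in Proposition 3(b).

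*Proof.* See Section A.4.

The factor $C^2D$ also appears with fresh data: one $C$ is the range of the targets, and $CD$ comes from error propagation. Suppose that the best candidate has rate $m^{-\alpha}$ with $\sigma=O(1)$. Splitting the data then gives the bound $C^2D(H/n)^\alpha$, while OBR gives $C^2Dn^{-\alpha}$ up to logarithms.

The argument also covers policy optimization.

**Corollary 5 (Fitted Q-iteration).** Let $H$ and the action set be finite, and let $\mathcal V$ contain all $[0,C]$-valued functions. Replace $f(u')$ by $\max_af(s',a)$ in the definitions of $B_\pi$ and $\phi_f$. Let $\hat\pi$ act greedily for $Q_{H-h+1}$ at time $h$. Then, with probability at least $1-\delta$, the regret $\sup_\pi J(\pi)-J(\hat\pi)$ obeys (1), with $D$ replaced by its supremum over nonstationary policies.

*Proof.* See Section A.4.

### 4.3 The Price of Reuse at Any Confidence Level

We now ask what is possible without a sub-Gaussian tail. Let $H<\infty$, $\varepsilon\le1/2$, $0<\beta\le1/64$ and $d:=m\varepsilon^2\ge1$.

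An *$(m,\varepsilon,\beta)$-instance* is an OPE problem together with a learner of sample size $m$ that is $(\varepsilon,\beta)$-accurate on a target set with $\ln N(2\varepsilon)\le5d\lceil\log_2(1/\varepsilon)\rceil$. By Proposition 3, the entropy condition is automatic for convex target sets.

A *reduction* is any randomized estimator that sees $\mathcal D$ and the parameters, calls the learner on arbitrary inputs in $(\mathcal U\times\mathbb R)^m$, and observes the whole function returned.

**Theorem 6 (Price of reuse).**

(a) For every $\delta\in(0,1)$, there is a reduction that makes $O(H\ln(3mH/\delta))$ calls, uses
$$n=\tilde O\left(m\cdot\min\left\{H,\ 1+\frac{d}{\ln(1/\beta)}\right\}\right)$$
transitions, and has error $O(C^2D\varepsilon)$ with probability at least $1-\delta$ on every $(m,\varepsilon,\beta)$-instance. Here $\tilde O$ hides powers of $\ln(3mH/\delta)$.

(b) Let $c=10^{-5}$, $\gamma=1$ and $\varepsilon\le1/H$. Suppose that
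$$L:=\min\left\{H,\ \left\lfloor\frac{cd}{\ln(1/\beta)}\right\rfloor\right\}\ge3 .$$
For every reduction that makes at most $e^{cd}$ calls and uses $n\le cmL$ transitions, there is an $(m,\varepsilon,\beta)$-instance with $D\le2\sqrt H$ on which its error is at least $1/2$ with probability at least $1/3$.

*Proof.* See Sections A.5 and A.6.

On the instances in (b), the error in (a) is $O(H^{5/2}\varepsilon)$. The two parts therefore determine the overhead $n/m$ up to logarithms once $\varepsilon$ is below a small multiple of $H^{-5/2}$.

If $\beta=e^{-\Omega(d)}$, as under a sub-Gaussian tail, the overhead is polylogarithmic. If $\beta$ is constant and $d\gg H$, then no reduction with at most $e^{cd}$ calls improves substantially on fresh data.

## 5 Related Work

**Selection for OPE.** The closest work is Miyaguchi (2022), from which we take the black-box view of FQE. Zhang and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026) select among Q-functions that are already fitted. They cover methods other than FQE, but need stronger coverage, a conditioning assumption or an estimated occupancy ratio. Their benchmark is the best fitted function, which can be poor even when the regressor is good (Section 4.1). Lee et al. (2022) select among nested function classes, with an independent dataset for each time step.

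Like RM, our method asks the best candidate to be accurate on targets produced by the others. Some such condition is needed, since coverage and realizability alone do not suffice (Foster et al., 2022).

**Data reuse in fitted iteration.** Munos and Szepesvári (2008) analyze both fresh and reused samples. Their analysis of reuse, like those of Le et al. (2019) and Chen and Jiang (2019), relies on uniform convergence over a class containing the iterates. We know of no earlier black-box guarantee whose sample overhead is independent of the number of iterations.

**Adaptive data analysis.** Theorem 2 resembles the max-information bounds of Dwork et al. (2015), which accumulate over rounds. For general statistical queries, the overhead can be reduced to the square root of their number (Bassily et al., 2016), and polynomial growth is unavoidable in the worst case (Hardt and Ullman, 2014).

Zrnic and Hardt (2019) avoid this growth for analysts with contractive updates. Their bound scales with the query dimension and the inverse contraction gap, which is $1/(1-\gamma)$ for value iteration. They, and Altschuler and Talwar (2022), analyze only a final window of iterations, as we do. In our setting the update need not contract at all, because the contraction comes from the labels.

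**Proof techniques.** One-bit labels are a form of randomized response (Warner, 1965). The decay of information along noisy channels is classical; see Polyanskiy and Wu (2016). Conditioning on the bad event is the method of Marton (1986). Proposition 3 uses the entropy arguments of Yang and Barron (1999) and the monotonicity of local entropy on convex sets (Neykov, 2023). Hopkins et al. (2022) also derive covers from black-box learners.

## 6 Conclusion

We have shown that FQE can be run and tuned on essentially the sample needed for one regression, and we have identified the confidence that the regressor must have for this to be possible.

The analysis assumes i.i.d. transitions. One-bit labels have variance of order $C^2$, so the method gives up any gain from low noise. The constants are not optimized, and we report no experiments. The lower bound uses a nonconvex target set, and we leave open whether it persists for learners that are accurate on every bounded target.

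## References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.
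- Le, H., Voloshin, C., and Yue, Y. (2019). Batch policy learning under constraints. *ICML*.
- Lee, J., Tucker, G., Nachum, O., Dai, B., and Brunskill, E. (2022). Oracle inequalities for model selection in offline reinforcement learning. *NeurIPS*.
- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- Miyaguchi, K. (2022). Hyperparameter selection methods for fitted Q-evaluation with error guarantee. arXiv:2201.02300.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*.
- Polyanskiy, Y. and Wu, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Trans. Inf. Theory*.
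- van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Warner, S. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *JASA*.
- Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zhang, S. and Jiang, N. (2021). Towards hyperparameter-free policy selection for offline reinforcement learning. *NeurIPS*.
- Zrnic, T. and Hardt, M. (2019). Natural analysts in adaptive data analysis. *ICML*.

## A Proofs

Let $\mathrm{Rad}(a)$ be the law on $\{\pm1\}$ with mean $a$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathrm{Rad}(a)\|\mathrm{Rad}(b))\le\frac{(a-b)^2}{1-b^2}\le\frac{16}{15}(a-b)^2\qquad\text{for }|b|\le\tfrac14 .\tag{2}$$
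We also use two standard inequalities:

- Pinsker: $(\mathbb E_p\varphi-\mathbb E_q\varphi)^2\le2\,\mathrm{KL}(p\|q)$ for $|\varphi|\le1$.
- Donsker–Varadhan: $\mathbb E_p\varphi\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^{\varphi}$ for bounded $\varphi$.

### A.1 Proof of Proposition 1

Let $f$ vanish at the given states and equal $C$ elsewhere. Then $Xf=X0$, while $B_\pi f-B_\pi0=\gamma C$ almost everywhere. By the triangle inequality, the error at $f$ or at $0$ is at least $\gamma C/2$. ∎

### A.2 Proof of Theorem 2

Assume that $\mathbb P(E)>0$ and $R<\infty$. Put $t=-\ln\mathbb P(E)$ and $\tilde{\mathbb P}=\mathbb P(\cdot\mid E)$, so that $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)=t$. Write $\tilde{\mathbb E}$ and $\tilde I$ for expectation and mutual information under $\tilde{\mathbb P}$.

For random variables $V,V'$ and a law $q$ that may depend on $V'$, put
$$\mathsf K(V\mid V';q)=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde{\mathbb P}_{V\mid V'}\,\big\|\,q\big).$$
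By the chain rule,
$$\mathsf K(V\mid V';q)\le t\quad\text{whenever $q$ is the law of $V$ given $V'$ under }\mathbb P.\tag{3}$$

Let $j_0=\max\{0,h-k+1\}$. For $j_0\le j\le h-1$, define
$$W_j=I_{j+1}\cup\dots\cup I_{h-1}\cup W,\qquad \Gamma_j=\mathsf K\big(Z_{W_j}\mid\Sigma_j;\ \mu^{W_j}\big).$$
The union is disjoint. If $j\ge1$, it is also disjoint from $I_j$.

**Step 1: a crude bound.** Let $j\ge\max\{j_0,1\}$ and $U=(u_i)_{i\in I_j}$. Under $\mathbb P$, $U$ is independent of $Z_{W_j}$. So (3) gives
$$\Gamma_j=\mathsf K(Z_{W_j}\mid U;\mu^{W_j})+\tilde I(Z_{W_j};y_j\mid U)\le t+\tilde I(Z_{W_j};y_j\mid U).\tag{4}$$
Since $y_j$ consists of $M$ bits, $\Gamma_j\le t+M\ln2$. If $j_0=0$, then $\Gamma_0\le t$ by (3).

**Step 2: contraction.** We claim that
$$\Gamma_j\le\tfrac12\Gamma_{j-1}+R+8t\qquad(j_0<j\le h-1).\tag{5}$$

Renumber $I_j$ as $1,\dots,M$. Write $Z=Z_{I_j}$, let $U$ be its inputs, and let $y=(y_1,\dots,y_M)$ now denote the bits of step $j$. Put $f=Q_{j-1}$ and $G=(\Sigma_{j-1},Z_{W_j})$. Define
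$$\begin{aligned}
\Delta_U&=\mathsf K(U\mid G;\ \mu^M),\\
\Delta_Z&=\mathsf K\big(Z\mid G,U;\ \textstyle\bigotimes_i\mu(\cdot\mid u_i)\big),\\
\Delta_y&=\mathsf K\big(y\mid G,Z;\ \textstyle\bigotimes_i\mathrm{Rad}(\phi_f(z_i)/4)\big).
\end{aligned}$$
The set $W_{j-1}$ is the disjoint union of $W_j$ and $I_j$. The chain rule therefore gives $\Gamma_{j-1}=\mathsf K(Z_{W_j}\mid\Sigma_{j-1};\mu^{W_j})+\Delta_U+\Delta_Z$. Together with (3), this yields
$$\Delta_U+\Delta_Z\le\Gamma_{j-1},\qquad\Delta_y\le t.\tag{6}$$

Fix a smallest $\rho$-cover of $\mathcal G$, and let $\hat g$ be its element nearest to $g_f$. This is a function of $G$ with at most $N(\rho)$ values. Put $\mathcal H_i=(G,U,y_{<i})$ and $a_i=\tilde{\mathbb E}[y_i\mid\mathcal H_i]$. Then
$$\begin{aligned}
\tilde I(Z_{W_j};y\mid U)&\le\tilde I(G;y\mid U)\le\ln N(\rho)+\tilde I(G;y\mid U,\hat g)\\
&\le\ln N(\rho)+\mathsf K\big(y\mid G,U;\ \textstyle\bigotimes_i\mathrm{Rad}(\hat g(u_i)/4)\big)\\
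&\le\ln N(\rho)+\tfrac{16}{15}\textstyle\sum_i\tilde{\mathbb E}\big(a_i-\hat g(u_i)/4\big)^2 .
\end{aligned}\tag{7}$$
The second line holds because its reference law depends only on $(U,\hat g)$. The third follows from the chain rule and (2).

Decompose $a_i-\hat g(u_i)/4=T_{1i}+T_{2i}/4+T_{3i}/4$, where
$$\begin{aligned}
T_{1i}&=\tilde{\mathbb E}[\,y_i-\phi_f(z_i)/4\mid\mathcal H_i],\\
T_{2i}&=\tilde{\mathbb E}[\,\phi_f(z_i)-g_f(u_i)\mid\mathcal H_i],\\
T_{3i}&=g_f(u_i)-\hat g(u_i).
\end{aligned}$$

For $T_{1i}$, use Jensen's inequality to refine the conditioning to $(G,Z,y_{<i})$. Pinsker's inequality and the chain rule then give
$$\textstyle\sum_i\tilde{\mathbb E}T_{1i}^2\le2\Delta_y .$$

For $T_{2i}$, refine the conditioning to $(G,U,z_{<i},y_{<i})$. Since $g_f(u_i)$ is the mean of $\phi_f$ under $\mu(\cdot\mid u_i)$, Pinsker's inequality gives
$$\textstyle\sum_i\tilde{\mathbb E}T_{2i}^2\le2\sum_i\mathsf K\big(z_i\mid G,U,z_{<i},y_{<i};\ \mu(\cdot\mid u_i)\big)\le2(\Delta_Z+\Delta_y).$$
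To see the last inequality, note that $\Delta_Z+\Delta_y$ is the divergence of $(Z,y)$ given $(G,U)$ from the law of independently drawn and labeled transitions. Expand this divergence in the order $z_1,y_1,z_2,y_2,\dots$ and discard the terms belonging to the $y_i$.

For $T_{3i}$, condition on $G$ and apply the Donsker–Varadhan inequality to $\frac12\sum_iT_{3i}^2$. We have $T_{3i}^2/2\in[0,2]$, where $e^x\le1+4x$, and $\|g_f-\hat g\|_2\le\rho$. Hence
$$\textstyle\sum_i\tilde{\mathbb E}T_{3i}^2\le2\Delta_U+4M\rho^2 .$$

Insert the three bounds into (7), using $(a+b+c)^2\le3(a^2+b^2+c^2)$. With (4) and (6), we obtain
$$\Gamma_j\le t+\ln N(\rho)+\frac{16}5\Big(\frac{17}8t+\frac18\Gamma_{j-1}+\frac14M\rho^2\Big)\le0.4\,\Gamma_{j-1}+R+7.8\,t .$$
This proves (5).

**Step 3: conclusion.** Put $\Gamma^*=2R+16t$. By (5), $\Gamma_j-\Gamma^*\le\frac12(\Gamma_{j-1}-\Gamma^*)$.

If $j_0=0$, then $\Gamma_0\le\Gamma^*$. Otherwise $\Gamma_{j_0}-\Gamma^*\le M$, and the contraction applies $k-2\ge\log_2M$ times. In both cases $\Gamma_{h-1}\le\Gamma^*+1$.

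Let $\mathbb P^\circ$ be the law of $(\Sigma_{h-1},Z_W,y_h)$ obtained by drawing $\Sigma_{h-1}$ from $\tilde{\mathbb P}$, drawing $Z_W$ afresh, and labeling $I_h$. By the chain rule and (3), the divergence of the law of this triple under $\tilde{\mathbb P}$ from $\mathbb P^\circ$ is at most $\Gamma_{h-1}+t$.

We have $\tilde{\mathbb P}(E)=1$ and $\mathbb P^\circ(E)\le\beta$. Data processing therefore gives $\ln(1/\beta)\le2R+17t+1$, which is the claim. ∎

### A.3 Proof of Proposition 3

The law of $(u,y)$ depends on $f$ only through $g_f$, because $y\sim\mathrm{Rad}(g_f(u)/4)$ given $u$.

Take $N$ elements of $\mathcal G$ at pairwise distances greater than $2\varepsilon$, and draw $g$ uniformly among them. From $m$ labeled inputs, the learner identifies $g$ with probability at least $1/2$. Fano's inequality gives
$$\ln N\le2\,I(g;\text{sample})+2\ln2.\tag{8}$$

(a) Suppose that these elements lie within $4\varepsilon$ of some $g_0\in\mathcal G$. By (2), with $g_0$ as the reference, the information is at most $16m\varepsilon^2/15$. So $\ln N\le3m\varepsilon^2+2$.

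Now let $\varrho\ge4\varepsilon$. By convexity, the map $g\mapsto g_0+(4\varepsilon/\varrho)(g-g_0)$ sends $\mathcal G$ into itself. The same bound therefore holds for subsets of the $\varrho$-ball around $g_0$ whose pairwise distances exceed $\varrho/2$. A maximal such subset is a $\varrho/2$-cover of that ball.

The diameter of $\mathcal G$ is at most $2$. Put $J=\max\{0,\lceil\log_2(1/\varepsilon)\rceil\}$. Starting from the radius $2^{J+1}\varepsilon\ge2$ and halving $J$ times proves the claim.

(b) As the reference law for bit $j+1$, use $\mathrm{Rad}(\hat g_j(u_{j+1})/4)$, where $\hat g_j$ is the normalized output learned from the first $j$ samples. By (2) and the chain rule, $I(g;\text{sample})\le\frac1{15}\sum_{j<m}\varepsilon_j^2$. Now use (8) and the fact that a maximal separated set is a cover. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

We first record a standard bound for hold-out selection.

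**Lemma 7.** Fix $f$ and functions $p_1,\dots,p_K:\mathcal U\to[-1,1]$, and put $\eta_i=\|p_i-g_f\|_2$. Let $\hat\imath$ minimize the average of $(p_i(u)-4y)^2$ over $m'$ fresh transitions labeled for $f$. With probability at least $1-2Ke^{-x}$,
$$\eta_{\hat\imath}^2\le3\min_i\eta_i^2+800x/m'.$$

*Proof.* The excess loss is $\xi_i=(p_i-g_f)(p_i+g_f-8y)$. It satisfies $\mathbb E\xi_i=\eta_i^2$, $|\xi_i|\le20$ and $\mathbb E\xi_i^2\le100\eta_i^2$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb Ee^{\xi_i/200}\le e^{3\eta_i^2/400},\qquad\mathbb Ee^{-\xi_i/200}\le e^{-\eta_i^2/400}.$$
By Markov's inequality and a union bound, with the stated probability every sample average $\bar\xi_i$ satisfies
$$\tfrac12\eta_i^2-200x/m'\le\bar\xi_i\le\tfrac32\eta_i^2+200x/m'.$$
Comparing $\hat\imath$ with the best index finishes the proof. ∎

**Proof of Theorem 4.** OBR is a reuse process with $M=2m$. Fix a candidate $\mathsf A$ and a value of $\sigma$ that attain the infimum in (1) within a factor of two. Put $\varepsilon=\varepsilon_\sigma(\mathsf A)\ge\sigma/\sqrt m$.

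Taking $x=1$ in Definition 4 shows that $\mathsf A$ is $(\sqrt2\varepsilon,1/2)$-accurate. With $\rho=2\sqrt2\varepsilon$, Proposition 3(a) gives $R=O(m\varepsilon^2\ln n)$. In the nonconvex case, part (b) gives $R=O(m\varepsilon^2+\sum_j\varepsilon_j^2)$, and the rest of the proof is the same.

Let $e_h=\|\hat f_h-B_\pi Q_{h-1}\|_2/C$. Apply Definition 4 to the first half of the fold, and Lemma 7 to the second half conditionally on the first. The event
$$e_h^2>3\varepsilon^2+\frac{3\sigma^2x+800(x+\ln2K)}m$$
then has fresh probability at most $2e^{-x}$. Apply Theorem 2 with $W=I_h$ and $x=2R+2+17t$. For all $h$ and all $t\ge0$, we obtain
$$\mathbb P(e_h^2>a+bt)\le e^{-t},\qquad a=O\Big(\sigma^2\varepsilon^2\ln n+\frac{\ln2K}m\Big),\quad b=O\Big(\frac{\sigma^2}m\Big).$$

It follows that $\mathbb E\exp\{(e_h^2-a)/(2b)\}\le2$. For any fixed probability weights $\alpha_h$, Jensen's and Markov's inequalities give, with probability at least $1-\delta$,
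$$\textstyle\big(\sum_h\alpha_he_h\big)^2\le\sum_h\alpha_he_h^2\le a+2b\ln(2/\delta).\tag{9}$$

Let $\Delta_h=Q_h-B_\pi Q_{h-1}$. Since $B_\pi Q_{h-1}\le C_h$, clipping does not increase the error, and $\|\Delta_h\|_2\le Ce_h$.

For $H<\infty$, telescoping and the Cauchy–Schwarz inequality give
$$|\Delta J(Q_H)|=\Big|\sum_{h=1}^H\gamma^{h-1}\mathbb E_{P_h}\Delta_{H-h+1}\Big|\le C^2D\sum_{h=1}^H\frac{\gamma^{H-h}}Ce_h.\tag{10}$$

For $H=\infty$, we have $\Delta J(\hat Q)=\sum_h\gamma^{h-1}\mathbb E_{P_h}[\hat Q-B_\pi\hat Q]$. Since $B_\pi$ is affine,
$$\hat Q-B_\pi\hat Q=\frac1{H^*}\Big(\sum_{h=1}^{H^*}\Delta_h-Q_{H^*}\Big).$$
Thus $|\Delta J(\hat Q)|\le C^2D\,\frac1{H^*}\sum_he_h+C^2/\sqrt m$. In both cases, (9) and $D\ge1$ give (1). ∎

**Proof of Corollary 5.** The proof of (9) uses only that $|\phi_f|\le1$, that $g_f=\mathbb E[\phi_f\mid u]$, and that $\mathcal G$ is convex. The last property still holds, because $\max_af(\cdot,a)$ ranges over all $[0,C]$-valued functions of the state.

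As in Xie and Jiang (2020), telescoping along any policy $\pi$ gives
$$J(\pi)\le\mathbb E\max_aQ_H(s_1,a)-\sum_{h=1}^H\gamma^{h-1}\mathbb E^\pi\Delta_{H-h+1}(s_h,a_h),$$
with equality for $\hat\pi$. The regret is therefore at most twice the right-hand side of (10), with the new value of $D$. ∎

### A.5 Proof of Theorem 6(a)

Put $\ell=\lceil4\ln(3mH/\delta)\rceil$, $M=2\ell m$ and $k=\lceil\log_2M\rceil+2$. With $\rho=2\varepsilon$, we have
$$R\le\bar R:=5d\lceil\log_2(1/\varepsilon)\rceil+8\ell d=O(\ell d).$$
Set
$$x=2\bar R+1+\ln(2\ell)+17\ln(3H/\delta)=O(\ell d),\qquad b=\lceil4x/\ln(1/\beta)\rceil .$$

Form $k$ folds. Each consists of a validation block of size $\ell m$ and $\ell$ groups of $b$ training blocks of size $m$. This uses $n=k\ell(b+1)m$ transitions.

At step $h$, use fold $h\bmod k$. Choose one block uniformly from each group, and label these blocks and the validation block for $Q_{h-1}$. Train on each chosen block, then select and clip as in OBR. Conditionally on all block choices, this is a reuse process. Each step can fail in three ways.

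1. *Too many blocks are bad.* Call a block bad for $f$ if the learner's error on it exceeds $C\varepsilon$ with probability greater than $1/2$ over the labels. A fresh block is bad with probability at most $2\beta$. Consider the event that more than half of some group is bad for $Q_{h-1}$. Its fresh probability is at most $\ell(8\beta)^{b/2}\le\ell\beta^{b/4}\le\ell e^{-x}$. By Theorem 2, with $W$ the whole fold, its actual probability is at most $\delta/(3H)$.

2. *Every run fails.* Condition on the data and the past, outside the first event. The $\ell$ runs succeed independently, each with probability at least $1/4$. They all fail with probability at most $e^{-\ell/4}\le\delta/(3H)$.

3. *Validation fails.* The conclusion of Lemma 7 fails with fresh probability at most $2\ell e^{-x}$. By Theorem 2, its actual failure probability is at most $\delta/(3H)$.

So, with probability at least $1-\delta$, every step has $e_h^2\le3\varepsilon^2+800x/(\ell m)=O(\varepsilon^2)$. The error bound follows from (10).

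For the other term of the minimum, use $H$ folds with $b=1$. No transition is then reused, and $n=2\ell mH$. Each run succeeds with probability at least $1-\beta$, and Lemma 7 applies directly. ∎

### A.6 Proof of Theorem 6(b)

We construct a learner that advances one iteration only when its input contains enough rare states, which we call tokens. It records the tokens it has spent inside its permitted error. A fresh sample contains unspent tokens, but a small dataset runs out of them.

Put
$$\lambda=\lceil\ln(2/\beta)\rceil,\qquad\tau=2L\lambda,\qquad p=16\lambda/m,\qquad\zeta=e^{-d/8192}.$$
The hypotheses imply $cd\ge12$, $\lambda\le cd$, $\tau\le4cd$, $p\le1/4$ and $\zeta\le e^{-12cd}$. Let $\Lambda$ be a large even integer. Terms $o(1)$ refer to $\Lambda\to\infty$.

**The environment.** There is one action, and $C=H$. The states are an initial state $o$, a sink $\bot$, chain states $1,\dots,L-2$, and three copies of $\{1,\dots,\Lambda\}$, called the *hidden*, *memo* and *token* states.

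Draw a fair bit $\theta$ and a uniformly random balanced coloring of the hidden states by $\{0,1\}$. The dynamics are as follows.

- State $o$ moves to a uniform hidden state of color $\theta$.
- Hidden states of color $1$ move to chain state $L-2$, and the others move to $\bot$.
- The chain counts down. Chain state $1$ gives reward $1$ and moves to $\bot$.
- The sink, the memo states and the token states are absorbing.

All other rewards are zero, so $J(\pi)=\theta$. Moreover, $Q^\pi_{L+1}=Q^\pi_L$, and for $h\le L-2$ the function $Q_h^\pi$ depends on neither $\theta$ nor the coloring.

Draw token states $t_1,\dots,t_\tau$ independently and uniformly. The law $\mu$ draws

- a uniform hidden state with probability $1/4$;
- a uniform memo state with probability $1/4$;
- $t_i$, for a uniform index $i$, with probability $p$;
- one of the $L$ states $o,\bot,1,\dots,L-2$ uniformly, with the remaining probability.

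Then $D^2\le4L\le4H$.

**The learner.** A *ledger* of level $h\in\{0,\dots,L\}$ is a set $v\subset\{1,\dots,\tau\}$ of size $h\lambda$. For each nonempty ledger, draw independent uniform signs $\psi_v(u)$ at the memo states.

Let $f_\emptyset=0$. For a nonempty ledger $v$ of level $h$, let $f_v$ equal $C\varepsilon(1+\psi_v)/2$ at the memo states and $Q_h^\pi$ elsewhere. These functions are at most $1$, so clipping leaves them unchanged. There are at most $2^\tau\le e^d$ of them, so $\mathcal V=\{f_v\}$ meets the entropy condition.

On input $(u_i,Y_i)_{i\le m}$, the learner sets $y_i=1$ if $Y_i\ge C$ and $y_i=-1$ otherwise. It then proceeds as follows.

1. It scores each nonempty ledger by $\sum_iy_i\psi_v(u_i)$, summing over the first occurrences of memo states.
2. It decodes the first ledger $v$, in a fixed order, whose score is at least $m\varepsilon/64$. If there is none, it takes $v=\emptyset$.
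3. If $v$ has level $L$, it returns $f_v$.
4. Otherwise it looks for indices $i\notin v$ such that $t_i$ occurs in the input. If there are at least $\lambda$ of them, it adds the smallest $\lambda$ to $v$ to form $v'$ and returns $f_{v'}$. If not, it returns $0$.

**Accuracy.** Fix a target $f_v$ and take a fresh sample. Suppose that $v$ is decoded and enough tokens are found. Then the output equals $B_\pi f_v$ outside the memo states and is within $C\varepsilon$ of it on them.

Consider the tokens first, for $v$ of level less than $L$. Until $\lambda$ new indices have been found, each draw finds another with probability at least $p/2$. A binomial variable with mean $mp/2=8\lambda$ is below $\lambda$ with probability at most $e^{-\lambda}\le\beta/2$.

For the decoding, average over the signs as well. Except with probability $o(1)$, no memo state is repeated. The score of a ledger $\tilde v$ can then be coupled with a sum of $m$ i.i.d. variables in $[-1,1]$. Their mean is $\frac14\cdot\frac14\cdot\frac\varepsilon2=\varepsilon/32$ if $\tilde v=v$, and $0$ otherwise. By Hoeffding's inequality, decoding fails with probability at most $2^\tau\zeta+o(1)$.

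Apply Markov's inequality over the signs and a union bound over $v$. The probability that some target has a decoding error rate above $\beta/2$ is at most
$$2^{2\tau}\zeta\cdot2/\beta+o(1)\le e^{-3cd}+o(1).$$
Outside this event, the construction is an $(m,\varepsilon,\beta)$-instance.

**Hardness.** Let $T$ be the set of token indices drawn in generating $\mathcal D$. Define a *simulated* learner that differs from the real one in three ways:

- it scores only ledgers whose functions it has already returned;
- it counts only token indices in $T$;
- it returns $0$ in place of any function of level at least $L-1$.

Run the reduction with the simulated learner. We bound the probability that the real learner would answer some call differently.

At each call, the signs of a ledger not yet returned are independent of the input. So are the states $t_i$ with $i\notin T$. By Hoeffding's inequality and a union bound, the first two changes ever matter with probability at most
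$$e^{cd}\big(2^\tau\zeta+m\tau/\Lambda\big)\le e^{-7cd}+o(1).$$

Every ledger formed in the simulation is a subset of $T$, and $\mathbb E|T|\le np\le16cL\lambda$. The third change matters only if $|T|\ge(L-1)\lambda$, which has probability at most $24c$. Outside these events, the real and simulated runs coincide.

The simulated run depends on $\theta$ and the coloring only through $\mathcal D$. Generate each hidden state in $\mathcal D$ by first choosing its color and then a uniform state of that color. The color is a fair bit for an input state and is $\theta$ for a successor of $o$.

Sampling these states without replacement changes the law by $O(n^2/\Lambda)$ in total variation. After averaging over the coloring, states sampled in this way form a uniform tuple of distinct hidden states, whatever their colors. Hence the laws of the simulated run under $\theta=0$ and $\theta=1$ differ by $o(1)$ in total variation.

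An estimate with error below $1/2$ determines $\theta$. So the probability that the instance is valid and the real run errs by at least $1/2$ is at least
$$\tfrac12-e^{-3cd}-e^{-7cd}-24c-o(1),$$
which exceeds $1/3$ for large $\Lambda$. Some valid instance therefore has failure probability at least $1/3$. ∎
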